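# Stationary tails of Markovian multivariate Hawkes populations: Exact asymptotics, regularity and chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotics of the point probabilities and high-order moments of a stationary population fed by a Markovian multivariate Hawkes process. The process is assumed stable and irreducible, with exponential sojourn times and a light-tail condition that covers bounded marks and independent exponential marks. The probabilities decay geometrically, and we express the prefactor through one unstable orbit of the transform equations. The prefactor is regularly varying for at most two types, for reversible deterministic marks, and near instability. In general it is not: with $d$ types and bounded marks, it can follow an arbitrarily small perturbation of any smooth flow that points into the $(d-1)$-simplex. Consequently, with three types the prefactor need not have a power-law exponent. For any compact interval in $(0,\infty)$, there is a four-type Hawkes process for which the departure rates alone can place the lower and upper exponents anywhere in that interval.

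**Keywords.** Hawkes processes ∘ infinite-server queues ∘ exact asymptotics ∘ high-order moments ∘ monotone dynamical systems

## 1. Introduction

When events trigger further events, the largest loads on a system come from outbreaks. The number of infected individuals, or of visitors to a website, is unremarkable most of the time and occasionally far above its mean. Multivariate Hawkes processes [9] are a standard model for such triggering. Feeding one into an infinite-server queue gives a model for the resulting population.

Univariate populations of this kind were analyzed by Daw and Pender [3] and by Koops et al. [17]. Karim, Laeven and Mandjes [14] treat the Markovian multivariate model. They characterize its transform by differential equations and compute moments of every order from nested linear systems. They also find a Gamma limit for the intensity of a symmetric model close to instability.

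These results leave open what the stationary law looks like far from its mean, and how its moments grow with their order. Tail asymptotics are available for heavy-tailed marks [1, 13, 17]. For light tails there are exponential moment estimates [18] and precise deviations for counts over long horizons [6]. We are not aware of exact light-tailed asymptotics for the stationary population size $X$, even with one type.

There is a natural guess. The linear birth–death process with immigration has a negative binomial stationary law [16], and irreducible multitype models usually inherit single-type behavior through Perron–Frobenius theory. This suggests
$$
\mathbb P(X=k)\sim C\,k^{\chi-1}z_*^{-k},\qquad k\to\infty. \tag{1}
$$
We prove (1) for one type and near instability, and we find the formula that replaces it in general. We then show that with three types the exponent $\chi$ may fail to exist.

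*Contributions.* All results concern stable, irreducible models with exponential decay, exponential sojourn times and light-tailed marks (Assumptions 1 and 2).

First, we obtain exact asymptotics for $\mathbb P(X=k)$ and $\mathbb E[X^n]$ in every dimension (Theorem 1 and Corollary 1). They are governed by the orbit of the transform equations that separates decay from explosion. The prefactor at level $k$ records this orbit up to a time of order $\log k$.

Second, we show that (1) holds up to a slowly varying factor whenever the orbit converges. It converges for at most two types and for reversible deterministic marks (Theorem 2). Near instability (1) itself holds, without any symmetry, and $\chi$ does not depend on the departure rates (Theorem 3).

Third, we prove that the dynamics behind the prefactor can be essentially arbitrary. With $d$ types and bounded marks, they approximate any smooth flow pointing into the $(d-1)$-simplex (Theorem 4). This yields a three-type model without an exponent. It also yields a four-type process whose lower and upper exponents can be tuned through the departure rates alone (Corollary 2).

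*Related ideas.* The closest precedent is Glasserman and Kim [8]. For affine diffusions, they relate stationary exponential moments to the stability region of the Riccati equations. That idea gives the geometric rate, whereas our subject is the motion on the boundary of the region. We extract coefficients with the contours of Flajolet and Odlyzko [5]. Log-periodic prefactors are classical for discrete iteration [20]. The order arguments come from the theory of monotone systems [10, 22]. Theorem 4 is inspired by Smale's embedding of arbitrary dynamics in competitive systems [21]. A different construction is needed here, because our nonlinearities must be moment generating functions and the orbit must start at the origin.

*Organization.* Section 2 defines the model, and Section 3 gives the general asymptotics. Section 4 treats regular tails and Section 5 irregular ones. Section 6 concludes. The proofs are in three appendices.

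## 2. Multivariate Hawkes Populations

We write $[d]=\{1,\dots,d\}$, $|y|=\sum_j|y_j|$ and $\mathbf 1=(1,\dots,1)^\top$. Inequalities between vectors or matrices are entrywise, and $y\gg0$ means that all entries are positive. The entrywise product is $\odot$.

**Definition 1.** A *Markovian multivariate Hawkes process* is a counting process $(N_1,\dots,N_d)$ whose intensities satisfy $\lambda_i(0)=\bar\lambda_i$ and
$$
\mathrm d\lambda_i(t)=\alpha_i(\bar\lambda_i-\lambda_i(t))\,\mathrm dt+\sum_{j=1}^d B_{ij}(t)\,\mathrm dN_j(t).
$$
The marks of each type-$j$ arrival form an independent copy of a non-negative random vector $B_j=(B_{1j},\dots,B_{dj})^\top$, whose entries may be dependent. Each type-$j$ arrival stays for an independent exponential time with rate $\mu_j>0$. The number present at time $t$ is $Q_j(t)$.

Fix a non-empty set $I\subseteq[d]$, and let $X$ be the limit in distribution of $\sum_{j\in I}Q_j(t)$. Put $M_j(y)=\mathbb E[e^{B_j\cdot y}]$. Let $\mathcal U$ be the interior of the set of $y\in\mathbb R^d$ at which all $M_j$ are finite. The following assumptions hold throughout.

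**Assumption 1.** We have $\alpha\gg0$, $\bar\lambda\ge0$ and $\bar\lambda\neq0$. The matrix $H=(\mathbb E[B_{ij}]/\alpha_i)$ is irreducible, with spectral radius $0<\rho(H)<1$.

**Assumption 2.** If $y\ge0$ and $\int_0^1M_j(sy)\,\mathrm ds<\infty$ for all $j$, then $y\in\mathcal U$.

Taking $y=0$ shows that $0\in\mathcal U$. Assumption 2 holds if the marks have all exponential moments. It also holds for independent exponential marks, which are used in the experiments of [14], because a simple pole is not integrable.

## 3. Transform and Exact Asymptotics

### 3.1. The critical orbit

Define
$$
f_j(y)=M_j(y)-1-\alpha_jy_j,\qquad a_j=\alpha_j\bar\lambda_j,\qquad p_j(t)=\mathbf 1_{\{j\in I\}}e^{-\mu_jt}.
$$
For $z\in\mathbb C$, let $y(t,z)$ be the maximal solution, with real part in $\mathcal U$, of
$$
y'=f(y)+(z-1)\,p(t)\odot M(y),\qquad y(0)=0. \tag{2}
$$
By [14, Corollary 1], the generating function of $\sum_{j\in I}Q_j(t)$ is $\exp\big(\bar\lambda\cdot y(t,z)+\int_0^ta\cdot y(s,z)\,\mathrm ds\big)$ for $z\in[0,1]$. For these $z$ the solution decays exponentially (Lemma 4 and (A.2) below). Hence
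$$
\mathbb E[z^X]=e^{K(z)},\qquad K(z)=\int_0^\infty a\cdot y(t,z)\,\mathrm dt. \tag{3}
$$
The results of this section are proven in Appendix A.

**Proposition 1.** *There is a number $z_*\in(1,\infty)$ with the following properties.*

1. *If $1\le z<z_*$, then $y(t,z)\to0$ as $t\to\infty$.*
2. *If $z>z_*$, then (2) has no solution on $[0,\infty)$.*
3. *The solution $y^*(t)=y(t,z_*)$ exists on $[0,\infty)$ and stays in a compact subset of $\mathcal U$. Its entries are bounded away from zero on $[1,\infty)$.*
4. *The sensitivity $\psi(t)=z_*\partial_zy(t,z_*)$ grows exponentially.*

We call $y^*$ the *critical orbit*. For $u>0$ set
$$
T(u)=\inf\{t\ge0:|\psi(t)|=u\},\qquad \Lambda(u)=\int_0^{T(u)}a\cdot y^*(t)\,\mathrm dt .
$$
Both are of order $\log u$ as $u\to\infty$.

### 3.2. Probabilities and moments

Define the *prefactor* $R(k)$ by $\mathbb P(X=k)=R(k)\,k^{-1}z_*^{-k}$.

**Theorem 1.** *Under Assumptions 1 and 2, there is a continuous function $\Theta:\mathbb R^d\to(0,\infty)$ such that*
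$$
R(k)\sim\Theta\big(y^*(T(k))\big)\,e^{\Lambda(k)},\qquad k\to\infty. \tag{4}
$$
*In particular, $\log R(k)=\Lambda(k)+O(1)$.*

The relevant values of $\Theta$ are given by the contour integral (A.9). Informally, a population of size $k$ results from an outbreak of duration $T(k)$, and $\Lambda(k)$ accounts for immigration during that outbreak.

**Corollary 1.** *Under Assumptions 1 and 2, as $n\to\infty$,*
$$
\mathbb E[X^n]\sim\frac{(n-1)!}{(\log z_*)^n}\,R\big(\lfloor n/\log z_*\rfloor\big).
$$

## 4. Regular Tails and the Nearly Unstable Behavior

Theorem 1 reduces the shape of the tail to the long-run behavior of $y^*$. This section treats the cases in which $y^*$ converges. The proofs are in Appendix B.

**Theorem 2.** *Suppose that $y^*(t)\to P$. Then $f(P)=0$, and the largest real eigenvalue $r$ of $Df(P)$ is positive. With $\chi=a\cdot P/r$, there is a slowly varying function $\ell$ such that*
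$$
\mathbb P(X=k)\sim\ell(k)\,k^{\chi-1}z_*^{-k},\qquad 
\mathbb E[X^n]\sim\ell(n)\,\frac{\Gamma(n+\chi)}{(\log z_*)^{n+\chi}} .
$$
*If $Df(P)$ has no eigenvalue on the imaginary axis, then $\ell$ can be taken constant. The critical orbit converges in each of the following cases:*

*(a) $d\le2$;*

*(b) the marks are deterministic and reversible, meaning that $\pi_jB_{ij}=\pi_iB_{ji}$ for some $\pi\gg0$ and all $i,j$.*

**Example 1.** For $d=1$ the only eigenvalue is $r>0$, so (1) holds. Here $P$ is the positive root of $M(P)=1+\alpha P$, and $\chi=\alpha\bar\lambda P/(M'(P)-\alpha)$. Exponential marks give $\chi=\bar\lambda/\alpha$. This is also the shape parameter of the shifted Gamma law of the stationary intensity [2].

Next, fix $\bar\lambda$ and the mark distributions. Let $\alpha^\circ\gg0$ be decay rates for which $\rho(H)=1$. Let $A^\circ$ and $a^\circ$ be the values of $Df(0)$ and $a$ at $\alpha^\circ$. Let $e\gg0$ and $l\gg0$ be right and left null vectors of $A^\circ$, with $|e|=1$.

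**Theorem 3.** *For all stable $\alpha$ sufficiently close to $\alpha^\circ$, relation (1) holds for every $I$ and all departure rates. The exponent $\chi$ depends on neither, and*
$$
\lim_{\alpha\to\alpha^\circ}\chi=\frac{2\,(a^\circ\cdot e)(l\cdot e)}{\sum_jl_j\,\mathbb E[(B_j\cdot e)^2]}. \tag{5}
$$

Suppose that all types share one base rate and one decay rate, and that the entries of each $B_j$ coincide. Then (5) equals $2\alpha^\circ\bar\lambda/\sum_j\mathbb E[B_{1j}^2]$, which is the shape parameter of the Gamma limit in [14, Section 6].

## 5. Irregular Tails

We now show how complicated the critical orbit can be. In this section $I=[d]$, so $X$ is the total population. The proofs are in Appendix C.

Let $\varphi_t$ be the flow of $y'=f(y)$. It does not depend on the departure rates. These rates do, however, select which of its orbits the tail follows.

**Proposition 2.** *Let the marks be bounded. Let $P\gg0$ be such that $\varphi_t(P)$, $t\ge0$, is bounded and does not tend to $0$. Then there are departure rates for which $|y^*(t)-\varphi_t(P)|=O(e^{-t})$.*

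Let $\Delta=\{x\ge0:|x|=1\}\subset\mathbb R^d$. A vector field $V$ on $\Delta$, with $\sum_jV_j=0$, is *inward* if $V_j(x)>0$ whenever $x_j=0$.

**Theorem 4.** *Let $d\ge2$, let $V$ be a smooth inward field on $\Delta$, and let $g\gg0$ and $\varepsilon\in(0,1)$. There exist*

- *a $d$-type Hawkes process with $\alpha=\mathbf 1$, bounded marks, all $\mathbb E[B_{ij}]>0$, and $\rho(H)<\varepsilon$,*
- *an inward field $\tilde V$ and a function $\tilde g$ that are within $\varepsilon$ of $V$ and of $x\mapsto g\cdot x$ in $C^2(\Delta)$,*
- *a constant $L>0$,*

*with the following property. For every solution of $x'=\tilde V(x)$ that starts in the interior of $\Delta$, there are departure rates for which*
$$
\log R(k)=L\int_0^{(\log k)/L}\tilde g(x(s))\,\mathrm ds+O(1),\qquad k\to\infty. \tag{6}
$$

By (6), the *running exponent* $\chi_k=\log R(k)/\log k$ is, up to $o(1)$, a time average along an orbit of $\tilde V$. Such averages need not converge.

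**Corollary 2.** *Let $0<c_-<c_+<\infty$.*

*(a) There is a three-type model with bounded marks for which $\liminf\chi_k<c_-$ and $\limsup\chi_k>c_+$.*

*(b) There is a four-type Hawkes process with bounded marks such that, whenever $c_-\le u\le u'\le c_+$, some choice of departure rates gives $\liminf\chi_k=u$ and $\limsup\chi_k=u'$.*

By Theorem 2(a), three is the smallest number of types for which (a) is possible. By Corollary 1, both statements also hold for the running exponent of the moments, $\log\big((\log z_*)^n\,\mathbb E[X^n]/(n-1)!\big)/\log n$.

## 6. Concluding Remarks

Each stationary moment of a Markovian Hawkes population solves a finite linear system. The growth of these moments, and the tail of the distribution, are nevertheless governed by a nonlinear orbit. That orbit always converges with two types. It can approach a heteroclinic cycle with three types and a horseshoe with four.

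The examples in Section 5 use marks with dependent entries, and the three-type example requires tuning two parameters. We do not determine how common irregular tails are. Reducible networks and non-exponential decay functions are also not covered.

## Appendix A. Proofs of Proposition 1, Theorem 1 and Corollary 1

The positive constants $c,C$ may depend on the model and may change from line to line. Put $\mu=\min_{j\in I}\mu_j$, $\bar\alpha=\max_j\alpha_j$ and $A=Df(0)$.

The set $\mathcal U$ is convex, and with any point it contains all smaller points. The entries $\mathbb E[B_{ij}e^{B_j\cdot y}]$ of $DM(y)$ increase with $y$. The matrix $Df(y)$ is irreducible and has non-negative off-diagonal entries. We use two standard consequences [22].

The first is *comparison*: for $y'=f(y)+b(t)\odot M(y)$ with $b\ge0$, a subsolution that starts below a supersolution stays below it. The second follows because $e^{A/2}$ has positive entries:
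$$
u\ge0\ \text{ and }\ u'\ge Au\ \text{ on }[t-\tfrac12,t]\quad\Longrightarrow\quad u(t)\ge c\,|u(t-\tfrac12)|\,\mathbf 1. \tag{A.1}
$$

### A.1. Proof of Proposition 1

*An a priori bound.* Let $z\ge1$, and let $y$ solve (2) on $[0,\infty)$. Then $y\ge0$ by comparison. We have $M_j(y)-1\ge\frac12(\mathbb E[B_j]\cdot y)^2$, and every row of $H$ is non-zero. Hence $|y|'\ge-\bar\alpha|y|+c|y|^2$. Since $y$ does not explode, $|y|\le C$, uniformly in $z$.

Moreover $y(t+s)\ge e^{-\bar\alpha s}y(t)$, so
$$
C\ge y_j(t+1)\ge e^{-\bar\alpha}\int_0^1\big(M_j(e^{-\bar\alpha s}y(t))-1\big)\,\mathrm ds .
$$
As $M_j(sy)$ increases in $s$, this gives $\int_0^1M_j(sy(t))\,\mathrm ds\le C$. Let $\mathcal K$ be the set of $y\ge0$ that satisfy both bounds. It is compact by Fatou's lemma, and it lies in $\mathcal U$ by Assumption 2. Thus every global solution with $z\ge1$ stays in $\mathcal K$.

*Attraction to the origin.* Since $\rho(H)<1$, there is $v\gg0$ with $Av\ll0$. After scaling $v$ down, we have $v\in\mathcal U$ and $Df(v)v\le-\gamma_0v$ for some $\gamma_0>0$. Put $\|y\|=\max_j|y_j|/v_j$. If $\operatorname{Re}y\le v$, then $|M_j(y)-1|\le(DM(v)v)_j\|y\|$. So every complex solution of (2) satisfies, almost everywhere,
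$$
\|y\|'\le-\gamma_0\|y\|+C|z-1|e^{-\mu t}\qquad\text{while }\operatorname{Re}y\le v. \tag{A.2}
$$
Let $\mathcal Z$ be the set of $z\in\mathbb C$ for which $y(\cdot,z)$ is global and tends to $0$. By (A.2), $z\in\mathcal Z$ as soon as $\|y(t,z)\|<\frac12$ at one sufficiently late time. Therefore $\mathcal Z$ is open, the decay on $\mathcal Z$ is exponential and locally uniform, and $K$ is holomorphic on $\mathcal Z$.

*The threshold.* Put $z_*=\sup\{z:[1,z]\subset\mathcal Z\}$, so that $z_*>1$ and part 1 holds. For $j\in I$ we have $y_j(1,z)\ge c(z-1)$, so $z_*<\infty$. Letting $z\uparrow z_*$ shows that $y^*$ is global, with values in $\mathcal K$.

Since $z_*\notin\mathcal Z$, we have $\|y^*(t)\|\ge\frac12$ for large $t$. Also $y^*(t)\ne0$ for $t>0$, and $(y^*)'\ge Ay^*$. Part 3 now follows from (A.1).

*Convexity.* For $x\ge0$ and $\theta\in[0,1]$, power series give $e^{\theta x}-1\le\theta(e^x-1)-\frac12\theta(1-\theta)x^2$. By part 3, we can therefore fix $0<\gamma<\min(\mu,\gamma_0)$ such that
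$$
f(\theta y^*(t))\le\theta f(y^*(t))-2\gamma\,\theta(1-\theta)\,y^*(t),\qquad t\ge1,\ \theta\in[0,1]. \tag{A.3}
$$

The sensitivity solves $\psi'=J\psi+z_*\,p\odot M(y^*)$ with $\psi(0)=0$, where
$$
J=Df(y^*)+(z_*-1)\operatorname{diag}(p)\,DM(y^*)\ge A .
$$
Let $\Phi(t,s)\ge0$ be the propagator of $u'=Ju$, and put $m(t)=1+|\psi(t)|$.

**Lemma 1.** *We have $\psi(t)\ge c\,m(t)\mathbf 1$ for $t\ge1$. For $t\ge s\ge0$,*
$$
c\,e^{\gamma(t-s)}\le\frac{m(t)}{m(s)}\le e^{C(t-s)},\qquad |\Phi(t,s)\mathbf 1|\le C\,\frac{m(t)}{m(s)} .
$$

*Proof.* Differentiating (A.3) at $\theta=1$ gives $Df(y^*)y^*\ge f(y^*)+2\gamma y^*$. Hence $Jy^*\ge(y^*)'+\gamma y^*$ after some time $t_0\ge1$. So $e^{\gamma t}y^*(t)$ is a subsolution of $u'=Ju$, and
$$
\Phi(t,s)\mathbf 1\ge c\,e^{\gamma(t-s)}\mathbf 1,\qquad t\ge s\ge t_0 .
$$
We have $\psi\ge0$, $\psi(t)\neq0$ for $t>0$, and $\psi(t)\ge\Phi(t,s)\psi(s)$. By (A.1), $\psi(t_0)\gg0$. Thus $|\psi|\to\infty$, and $m\le C|\psi|$ on $[\frac12,\infty)$.

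Since $J$ is bounded, $m'\le Cm$. This gives the upper bound on $m(t)/m(s)$ and, with (A.1), the first claim. It follows that $\psi(t)\ge c\,m(s)\Phi(t,s)\mathbf 1$, which gives the remaining bounds for $s\ge t_0$. Smaller $s$ only affect the constants. ∎

This proves part 4. If $z>z_*$, then $\delta=y(\cdot,z)-y^*$ is non-negative. By convexity, $\delta'\ge J\delta+(z-z_*)\,p\odot M(y^*)$. So $\delta\ge(z-z_*)\psi/z_*$, and a global solution would leave $\mathcal K$. This proves part 2. ∎

Lemma 1 also shows that, for $u'\ge u\ge1$,
$$
c\log(u'/u)-C\le\Lambda(u')-\Lambda(u)\le C\log(u'/u)+C. \tag{A.4}
$$
The same bounds hold for $T$.

### A.2. Analytic continuation

The first lemma shows that a solution which drops slightly below the critical orbit falls to the origin.

**Lemma 2.** *There is $c_0>0$ with the following property. Let $\tau\ge1$ and $\kappa\in(0,\frac12]$. Let $Y$ take values in $\mathcal U$, with*
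$$
Y(0)\le(1-\kappa)y^*(\tau),\qquad Y'(s)\le f(Y(s))+c_0\kappa e^{-\mu s}M(Y(s)).
$$
*Then $Y(s)\le\min(1,\kappa^{-1}e^{-\gamma s})\,y^*(\tau+s)$ for as long as $Y$ is defined.*

*Proof.* Let $\theta'=-\gamma\theta(1-\theta)$ with $\theta(0)=1-\kappa$. Then $\theta\le\min(1,\kappa^{-1}e^{-\gamma s})$ and $\theta(1-\theta)\ge\frac12\kappa e^{-\gamma s}$. By (A.3), the function $\hat Y(s)=\theta(s)y^*(\tau+s)$ satisfies
$$
\hat Y'\ge f(\hat Y)+\gamma\theta(1-\theta)\,y^*(\tau+s)\ge f(\hat Y)+c_0\kappa e^{-\mu s}M(\hat Y)
$$
for a suitable $c_0$. Comparison gives $Y\le\hat Y$. ∎

For complex $\varepsilon$, write $y^\varepsilon(t)=y(t,z_*e^{-\varepsilon})$.

**Lemma 3.** *There is $\beta_0>0$ such that, if $|\varepsilon|m(t)\le\beta_0$, then $y^\varepsilon$ exists on $[0,t]$ and*
$$
|y^\varepsilon(s)-y^*(s)+\varepsilon\psi(s)|\le C|\varepsilon|^2m(s)^2,\qquad s\le t .
$$

*Proof.* While it is small, $\delta=y^\varepsilon-y^*$ satisfies
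$$
\delta'=J\delta-\varepsilon z_*\,p\odot M(y^*)+O(|\delta|^2+|\varepsilon|^2).
$$
As long as $|\delta|\le2|\varepsilon|m$, variation of constants and Lemma 1 give
$$
|\delta(s)+\varepsilon\psi(s)|\le C\int_0^s\frac{m(s)}{m(u)}\,|\varepsilon|^2m(u)^2\,\mathrm du\le C|\varepsilon|^2m(s)^2\le C\beta_0|\varepsilon|m(s).
$$
For small $\beta_0$, the bound $|\delta|\le2|\varepsilon|m$ therefore persists on $[0,t]$. ∎

**Lemma 4.** *If $|z|\le z_*$, then $y(\cdot,z)$ is global and $|y_j(t,z)+1/\alpha_j|\le y_j^*(t)+1/\alpha_j$. If moreover $z\ne z_*$, then $z\in\mathcal Z$.*

*Proof.* Put $Y_j=|y_j+1/\alpha_j|-1/\alpha_j$, so that $Y\ge\operatorname{Re}y$. While $Y\in\mathcal U$, we have almost everywhere
$$
Y_j'\le-\alpha_jY_j-1+|1+(z-1)p_j|\,M_j(Y).
$$
Also $|1+(z-1)p_j|\le1+(z_*-1)p_j$. Comparison gives $Y\le y^*$, and with it global existence.

Now let $z\neq z_*$. The last inequality is then strict for $j\in I$ and $t>0$. So $u=y^*-Y$ satisfies $u'\ge A_1u+b$, where $A_1=Df\big((-1/\alpha_j)_j\big)$, $b\ge0$, and $b_j>0$ for $j\in I$. Since $A_1$ is irreducible, $Y(1)\ll y^*(1)$.

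Choose $z'\in[1,z_*)$ so close to $z_*$ that $Y(1)\le y(1,z')$ and $|1+(z-1)q|\le1+(z'-1)q$ at $q=e^{-\mu}$. By convexity, the second inequality holds for all $q\in[0,e^{-\mu}]$. Comparison on $[1,\infty)$ gives $\operatorname{Re}y\le Y\le y(\cdot,z')$, and the right side tends to $0$. Now (A.2) shows that $z\in\mathcal Z$. ∎

In particular, the Taylor coefficients of $e^{K}$ at $0$ are the probabilities $\mathbb P(X=k)$. The next lemma continues $K$ beyond the disc near $z_*$.

**Lemma 5.** *There are $\vartheta,\beta,\varepsilon_0\in(0,\frac12)$ with the following property. Let $S=\{\varepsilon\ne0:|\arg\varepsilon|<\pi/2+2\vartheta\}$. If $\varepsilon\in S$, $|\varepsilon|\le\varepsilon_0$ and $\tau=T(\beta/|\varepsilon|)$, then $z_*e^{-\varepsilon}\in\mathcal Z$ and*
$$
|y^\varepsilon(t)-y^*(t)|\le Ce^{-\gamma(\tau-t)}\quad(t\le\tau),\qquad |y^\varepsilon(t)|\le Ce^{-\gamma(t-\tau)}\quad(t\ge\tau). \tag{A.5}
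$$

*Proof.* Take $\beta\le\beta_0/4$, and take $\varepsilon_0\le\beta$ so small that $\tau\ge1$. Then $\beta\le|\varepsilon|m(\tau)\le2\beta$. The first bound in (A.5) follows from Lemmas 1 and 3.

By Lemma 3, $\delta(\zeta)=y^\zeta(\tau)-y^*(\tau)$ is holomorphic and bounded by $C\beta$ on $|\zeta|\le2|\varepsilon|$. On the circle $|\zeta|=|\varepsilon|$, Lemmas 1 and 3 give $|\delta_j|\ge c\beta-C\beta^2$. Fix $\beta$ so that this is at least $c\beta/2$.

On the half of the circle where $\operatorname{Re}\zeta\ge0$, Lemma 4 gives
$$
2\big(y_j^*(\tau)+1/\alpha_j\big)\operatorname{Re}\delta_j+|\delta_j|^2\le0 .
$$
Hence $\operatorname{Re}\delta_j\le-c_1\beta^2$ there, for some $c_1>0$. By Cauchy's estimate, $\delta$ changes by at most $C\beta\vartheta$ along an arc of angle $2\vartheta$. Fix $\vartheta$ so that this is at most $c_1\beta^2/2$. We obtain $\kappa\in(0,\frac12]$, independent of $\varepsilon$, such that
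$$
\operatorname{Re}y^\varepsilon(\tau)\le(1-\kappa)\,y^*(\tau).
$$

The function $Y=\operatorname{Re}y^\varepsilon$ satisfies $Y'\le f(Y)+Ce^{-\mu t}M(Y)$. Decrease $\varepsilon_0$ until $Ce^{-\mu\tau}\le c_0\kappa$. Then Lemma 2 applies from time $\tau$. It gives $Y\le y^*$, so $M(y^\varepsilon)$ and $y^\varepsilon$ stay uniformly bounded and the solution is global. It also gives $Y(t)\le v$ for $t\ge\tau+C$. The second bound in (A.5) now follows from (A.2). ∎

By (A.4) and (A.5), $K(z_*e^{-\varepsilon})=\Lambda(1/|\varepsilon|)+O(1)$ for these $\varepsilon$. Define
$$
\Xi_k(w)=K(z_*e^{-w/k})-\Lambda(k),\qquad w\in S,\ |w|\le\varepsilon_0k .
$$
These functions are locally uniformly bounded on $S$, and
$$
\operatorname{Re}\Xi_k(w)\le C-c\log|w|,\qquad 1\le|w|\le\varepsilon_0k. \tag{A.6}
$$

### A.3. The scaling limit

Let $\Omega$ be the compact set of limit points of the sequence $y^*(T(k))$.

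**Lemma 6.** *For each $P\in\Omega$ there is a holomorphic function $\Xi^P$ on $S$ such that $\Xi_k\to\Xi^P$ along every subsequence on which $y^*(T(k))\to P$.*

*Proof.* Fix $w\in S$. By the Arzelà–Ascoli theorem, along a further subsequence the functions
$$
y^*(T(k)+s),\qquad \psi(T(k)+s)/k,\qquad y^{w/k}(T(k)+s)
$$
converge locally uniformly in $s\in\mathbb R$. Call the limits $Y^0$, $u$ and $Y$. Then $Y^0(s)=\varphi_s(P)$, where $\varphi$ is the flow of $f$. Further, $u'=Df(Y^0)u$, $|u(0)|=1$, and the bounds of Lemma 1 hold with $(u,|u|)$ in place of $(\psi,m)$. Finally $Y'=f(Y)$ and, by Lemma 3,
$$
Y(s)=Y^0(s)-w\,u(s)+O(|u(s)|^2),\qquad s\to-\infty. \tag{A.7}
$$
We show that $u$ and $Y$ do not depend on the subsequence.

Let $\tilde u$ be another positive solution of the linear equation on $\mathbb R$, with $|\tilde u(0)|=1$. Put $\kappa=\inf_{s,j}\tilde u_j(s)/u_j(s)$ and $\xi=\tilde u-\kappa u\ge0$. The propagator is non-negative, so $\min_j\xi_j/u_j$ is non-decreasing and $\max_j\xi_j/u_j$ is non-increasing. By the choice of $\kappa$, the minimum tends to $0$ as $s\to-\infty$. By (A.1), the entries of $\xi$ are uniformly comparable to each other, as are those of $u$. So the maximum also tends to $0$ as $s\to-\infty$. Hence $\xi=0$ and $\tilde u=u$.

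Next, let $\delta$ be the difference of two solutions of $Y'=f(Y)$ that satisfy (A.7). Near $-\infty$ we have $\delta=O(|u|^2)$ and $\delta'=Df(Y^0)\delta+O(|u||\delta|)$. Variation of constants from $-\infty$ gives
$$
\frac{|\delta(t)|}{|u(t)|}\le C\int_{-\infty}^t|u(s)|\,\frac{|\delta(s)|}{|u(s)|}\,\mathrm ds .
$$
Since $|u|$ is integrable at $-\infty$, this forces $\delta=0$ near $-\infty$, and hence everywhere.

The difference $T(\beta k/|w|)-T(k)$ is bounded in $k$. So (A.5) and dominated convergence give
$$
\Xi_k(w)\to\Xi^P(w):=\int_{-\infty}^0a\cdot(Y-Y^0)\,\mathrm ds+\int_0^\infty a\cdot Y\,\mathrm ds .
$$
The limit is holomorphic by Vitali's theorem. ∎

### A.4. Proof of Theorem 1

For $\sigma\in\{\frac12,1\}$, let $b_\sigma(n)$ be $z_*^n$ times the $n$-th Taylor coefficient of $e^{\sigma K}$. These numbers are non-negative, because $e^{K/2}$ is the generating function (3) for base rates $\bar\lambda/2$. Cauchy's formula gives
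$$
b_\sigma(n)=\frac1{2\pi i}\int_{1-i\pi}^{1+i\pi}\exp\big(\sigma K(z_*e^{-\varepsilon})+n\varepsilon\big)\,\mathrm d\varepsilon .
$$

Let $\mathcal C$ be the upward contour formed by the rays $\arg w=\pm(\pi/2+\vartheta)$, $|w|\ge1$, and the arc of the unit circle through $1$ that joins them. Fix a small $\eta>0$. By Lemmas 4 and 5 and the openness of $\mathcal Z$, we may deform the path to the part of $\mathcal C/k$ in $\operatorname{Re}\varepsilon\ge-\eta$, continued along $\operatorname{Re}\varepsilon=-\eta$ to the heights $\pm\pi$. The horizontal connecting pieces cancel by periodicity. The vertical pieces contribute $O(e^{-\eta n})$.

Take a subsequence on which $y^*(T(k))\to P$, and let $n/k\to u>0$. Lemma 6, (A.6) and dominated convergence give
$$
k\,e^{-\sigma\Lambda(k)}\,b_\sigma(n)\to h_\sigma(u):=\frac1{2\pi i}\int_{\mathcal C}e^{\sigma\Xi^P(w)+uw}\,\mathrm dw. \tag{A.8}
$$
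In particular, $R(k)e^{-\Lambda(k)}$ converges along the subsequence to
$$
\Theta(P):=h_1(1)=\frac1{2\pi i}\int_{\mathcal C}e^{\Xi^P(w)+w}\,\mathrm dw. \tag{A.9}
$$

We claim that $\Theta(P)>0$. The function $h_{1/2}$ is non-negative and real-analytic on $(0,\infty)$. The decay in (A.6) allows us to apply Fubini's theorem and to close the contour on the right:
$$
\int_0^\infty e^{-2u}h_{1/2}(u)\,\mathrm du=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{\Xi^P(w)/2}}{2-w}\,\mathrm dw=e^{\Xi^P(2)/2}\ne0 .
$$
So $h_{1/2}>0$ almost everywhere. Now $b_1(k)=\sum_nb_{1/2}(n)\,b_{1/2}(k-n)$, and (A.8) with Fatou's lemma yields
$$
\Theta(P)\ge\int_0^1h_{1/2}(u)\,h_{1/2}(1-u)\,\mathrm du>0 .
$$

The limit of $R(k)e^{-\Lambda(k)}$ depends only on the limit of $y^*(T(k))$. A diagonal argument therefore shows that $\Theta$ is continuous on $\Omega$. Extend $\log\Theta$ continuously to $\mathbb R^d$. Every subsequence has a further subsequence along which (4) holds, so (4) holds. ∎

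### A.5. Proof of Corollary 1

Put $\omega=\log z_*$ and $k_n=\lfloor n/\omega\rfloor$. Then $\mathbb E[X^n]=\sum_{k\ge1}k^{n-1}e^{-\omega k}R(k)$. Comparison with an integral gives
$$
\sum_{k\ge1}k^{n-1}e^{-\omega k}\sim(n-1)!\,\omega^{-n}.
$$
Apply this also with $n+1,n+2,\dots$ in place of $n$. It follows that, under the normalized weights $k^{n-1}e^{-\omega k}$, every moment of $k/k_n$ tends to $1$.

By (A.8) with $u=1$, we have $R(k)/R(k_n)\to1$ whenever $k/k_n\to1$. By (4) and (A.4), $R(k)/R(k_n)\le C(1+k/k_n)^C$ for all $k$ and all large $n$. The claim follows by uniform integrability. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1. Proof of Theorem 2

*The asymptotics.* If $y^*\to P$, then $f(P)=0$ and $J\to Df(P)$. Let $e_P\gg0$ and $l_P\gg0$ be right and left eigenvectors of $Df(P)$ for $r$, with $|e_P|=1$.

Every limit of $\psi(t+s)/|\psi(t)|$ as $t\to\infty$ is a positive solution of $u'=Df(P)u$ on $\mathbb R$. By the uniqueness argument in Lemma 6, it equals $e^{rs}e_P$. Hence $\psi/|\psi|\to e_P$ and $(\log|\psi|)'\to r$, and Lemma 1 gives $r\ge\gamma$. Therefore $T(uk)-T(k)\to r^{-1}\log u$ and $\Lambda(uk)-\Lambda(k)\to\chi\log u$ for every $u>0$. Theorem 1 and Corollary 1 give the two formulas.

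Suppose that $Df(P)$ has no eigenvalue on the imaginary axis. Then $(P,0)$ is a hyperbolic equilibrium of the autonomous system for $(y,(p_j)_{j\in I})$, so $y^*\to P$ exponentially fast. Consequently $(\log l_P\cdot\psi)'-r$ and $a\cdot(y^*-P)$ are integrable on $[1,\infty)$. It follows that $\Lambda(k)-\chi\log k$ converges, so $\ell$ can be taken constant.

*An order estimate.* For all large $t_1$ and all $t,t'\ge t_1$,
$$
\min_j\big(y_j^*(t)-y_j^*(t')\big)\le Ce^{-\mu t_1}. \tag{B.1}
$$
Otherwise $y^*(t')\le(1-\kappa)y^*(t)$ with $\kappa=(z_*-1)e^{-\mu t_1}/c_0$. Lemma 2, applied with $Y=y^*(t'+\cdot)$ and $\tau=t$, would then give $y^*\to0$. The roles of $t$ and $t'$ in (B.1) can be exchanged.

*Case (a).* For $d=1$, (B.1) is Cauchy's criterion. For $d=2$, put $s=y_1^*-y_2^*$. By (B.1),
$$
|y^*(t')-y^*(t)|\le C|s(t')-s(t)|+Ce^{-\mu t},\qquad t'\ge t .
$$
So it suffices to show that $s$ converges.

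Suppose it does not, and let $t$ be a large time with $s(t)\in(\liminf s,\limsup s)$. At later times $s$ returns to this value, once with $s'\ge0$ and once with $s'\le0$. At both times $y^*$ is within $Ce^{-\mu t}$ of $y^*(t)$. By (2), the derivatives of $s$ at the three times differ by at most $Ce^{-\mu t}$. Hence $|s'(t)|\le Ce^{-\mu t}$. So $s$ has finite variation inside $(\liminf s,\limsup s)$. This is impossible, since $s$ crosses a fixed subinterval infinitely often.

*Case (b).* We use Łojasiewicz's argument, as in [11]. Put
$$
E(y)=\sum_j\pi_j\int_0^{y_j}\log(1+\alpha_js)\,\mathrm ds-\frac12\sum_{i,j}\pi_jB_{ij}y_iy_j .
$$
Reversibility gives $\partial_jE=\pi_j\big(\log(1+\alpha_jy_j)-B_j\cdot y\big)$. By the mean value theorem, $f_j=-g_j\,\partial_jE$ with $c\le g_j\le C$ on $\mathcal K$.

Let $q=e^{-\mu t}$ and $\tilde E(y,q)=E(y)+C_1q^2$. For large $C_1$, along $(y^*,q)$,
$$
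\tilde E'\le-c|\nabla E|^2+C|\nabla E|q-2\mu C_1q^2\le-c(|\nabla E|+q)^2\le-c\,|\nabla\tilde E|\,|(y^*,q)'| .
$$
Let $(P,0)$ be a limit point. Then $F=\tilde E(y^*,q)-\tilde E(P,0)$ decreases strictly to $0$.

Since $\tilde E$ is analytic, there is $\theta\in(0,1)$ such that $|\tilde E-\tilde E(P,0)|^\theta\le C|\nabla\tilde E|$ on a neighborhood of $(P,0)$ [19]. In that neighborhood, $|(y^*,q)'|\le-C(F^{1-\theta})'$. So once the orbit is close to $(P,0)$ and $F$ is small, it stays in the neighborhood and has finite length. Hence it converges. ∎

### B.2. Proof of Theorem 3

Here $o(1)$ refers to $\alpha\to\alpha^\circ$ and is uniform in $I$ and the departure rates. Let $-\eta<0$ be the largest real eigenvalue of $A$, so that $\eta=o(1)$. Let $\hat l=l+o(1)$ be a corresponding left eigenvector. Then
$$
(\hat l\cdot y^*)'\ge-\eta\,\hat l\cdot y^*+c\,(\hat l\cdot y^*)^2,
$$
with a uniform constant $c$. As $y^*$ does not explode, $|y^*|\le C\eta$ uniformly. Thus $Df=A^\circ+o(1)$ on the convex hull of the orbit.

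*Convergence.* For $h\ge0$, put $\delta(t)=y^*(t+h)-y^*(t)$. Then $\delta'=(A^\circ+o(1))\delta+O(e^{-\mu t})$, uniformly in $h$. Let $\delta_\perp$ be the projection of $\delta$ along $e$ onto $\{l\cdot x=0\}$. By (B.1),
$$
|\delta|\le C^\circ|\delta_\perp|+O(e^{-\mu t}),
$$
where $C^\circ$ depends only on $e$. On $\{l\cdot x=0\}$, all eigenvalues of $A^\circ$ have negative real part. So for $\alpha$ close to $\alpha^\circ$, both $\delta_\perp$ and $\delta$ decay exponentially, uniformly in $h$.

Hence $y^*$ converges to some $P\gg0$. The matrix $Df(P)=A^\circ+o(1)$ has $d-1$ eigenvalues with negative real part, and its remaining eigenvalue is $r>0$. Theorem 2 gives (1).

*Insensitivity.* Let $P\ne P'$ be limits for two choices of $I$ and of the departure rates. Then $(A^\circ+o(1))(P-P')=0$. So $P-P'$ is nearly parallel to $e$, and we may assume $P'\ll P$. Let $\theta=\max_jP_j'/P_j<1$ be attained at $j$. Monotonicity and strict convexity along rays give
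$$
0=f_j(P')\le f_j(\theta P)<\theta f_j(P)=0 ,
$$
a contradiction. So $P$, and with it $\chi$, is the same for all choices.

*The limit.* Put $s_2=\sum_jl_j\mathbb E[(B_j\cdot e)^2]$. From $f(P)=0$ we get $P/|P|\to e$, and also $e_P\to e$. Expanding $\hat l\cdot f(P)=0$ and $r\,\hat l\cdot e_P=\hat l\cdot Df(P)e_P$ at the origin gives
$$
\eta\,(l\cdot e)\sim\tfrac12|P|s_2,\qquad (r+\eta)(l\cdot e)\sim|P|s_2 .
$$
Thus $r\sim\eta$, and $\chi=a\cdot P/r$ has the limit (5). ∎

## Appendix C. Proofs of Proposition 2, Theorem 4 and Corollary 2

We twice use the Poincaré–Miranda theorem. It states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $j$, its $j$-th component has opposite signs on the two $j$-th faces.

### C.1. Proof of Proposition 2

The orbit of $P$ lies in some box $[0,b]^d$. Choose smooth $\tilde f$ and $\tilde M$ that agree with $f$ and $M$ on $[-1,b+1]^d$, with $\tilde f$ compactly supported and $c_2\le\tilde M_j\le C_2$ for positive constants $c_2,C_2$. Let $\tilde\varphi$ be the flow of $\tilde f$. Fix $0<s_-<s_+$ with $C_2s_-<P_j<c_2s_+$ for all $j$.

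For $s\in[s_-,s_+]^d$ and small $h>0$, put $z=1+1/h$ and $\mu_j=1/(hs_j)$. Let $y$ solve (2) with $\tilde f$ and $\tilde M$. Its forcing term $G$ has entries
$$
G_j(t)=h^{-1}e^{-t/(hs_j)}\tilde M_j(y(t)),\qquad c_2s_j\le\int_0^\infty G_j(t)\,\mathrm dt\le C_2s_j .
$$
We have $\partial_u\,\tilde\varphi_{t-u}(y(u))=D\tilde\varphi_{t-u}(y(u))\,G(u)$. For $u\ge t$, the matrix $D\tilde\varphi_{t-u}$ differs from the identity by at most $e^{C(u-t)}-1$. Integration gives, uniformly in $s$,
$$
Y(t):=\lim_{u\to\infty}\tilde\varphi_{t-u}(y(u))=y(t)+\int_t^\infty G(u)\,\mathrm du+O(he^{-t}). \tag{C.1}
$$
Moreover $Y(t)=\tilde\varphi_t(Y(0))$, and $Y(0)$ is continuous in $s$.

For small $h$, the difference $Y_j(0)-P_j$ is negative when $s_j=s_-$ and positive when $s_j=s_+$. So $Y(0)=P$ for some $s$, and then $Y(t)=\varphi_t(P)$.

By (C.1), all entries of $y$ are at most $b+O(h)$. While $y$ lies in $[-1,b+1]^d$ it solves the original equation (2), and so it is non-negative. Hence it never leaves this box. Thus $y=y(\cdot,z)$ is global and does not tend to $0$. Proposition 1 forces $z=z_*$, and (C.1) gives the estimate. ∎

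### C.2. Proof of Theorem 4

*Step 1: the marks.* Multiplying $V$ by a positive constant only rescales $\varepsilon$ and the constant $L$ in (6). Since $V$ is inward, we may therefore assume that $x+V(x)\gg0$ on $\Delta$. Extend $x+V(x)$ to a smooth map $q:\mathbb R^d\to(0,\infty)^d$ that satisfies $\sum_jq_j=1$ and is constant outside a compact set.

Let $\nu$ be the normal law on $\mathbb R^d$ with mean $0$ and covariance $n$ times the identity, conditioned on $[-n',n']^d$. Put
$$
\nu_j(\mathrm d\xi)=q_j(\xi/n)\,\nu(\mathrm d\xi),\qquad Z_j(x)=\int e^{\xi\cdot x}\,\nu_j(\mathrm d\xi),\qquad Z=\sum_jZ_j .
$$
For $n'=\infty$, completing the square gives $Z_j(x)/Z(x)=\mathbb E[q_j(x+n^{-1/2}\mathcal N)]$, with $\mathcal N$ standard normal. So by taking $n$ and then $n'$ large, we can make the field
$$
V^\circ_j(x)=Z_j(x)/Z(x)-x_j
$$
as close to $V$ in $C^2(\Delta)$ as we wish. This field is inward.

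Let $L>n'$. Set $\alpha=\mathbf 1$ and $\bar\lambda=Le^{-L}g$. Let
$$
B_j=e^{-L}(L\mathbf 1+\xi)\quad\text{with probability }\nu_j(\mathrm d\xi),
$$
and let $B_j=0$ with the remaining probability. Then $0<\mathbb E[B_{ij}]\le2Le^{-L}$. For large $L$ we have $\rho(H)<\varepsilon$, and Assumptions 1 and 2 hold.

*Step 2: an invariant hypersurface.* Write $y=e^L(1+w/L)\,x$, with $w\in\mathbb R$ and $\sum_jx_j=1$. Put
$$
F_j=e^{-L}(M_j(y)-1)=e^wZ_j\big((1+w/L)x\big)-e^{-L}Z_j(0),\qquad \bar F=\sum_jF_j .
$$
In these coordinates, $y'=f(y)$ becomes
$$
w'=L\,W,\qquad x'=U,\qquad\text{where}\quad W=\bar F-1-\frac wL,\quad U=\frac{F-\bar Fx}{1+w/L}. \tag{C.2}
$$
The functions $W$ and $U$ are smooth in $(w,x,1/L)$, including at $1/L=0$. There $W=e^wZ(x)-1$. On the graph of $h_\infty=-\log Z$, at $1/L=0$, we thus have $W=0$, $\partial_wW=1$ and $U=V^\circ$.

We apply Fenichel's theorem [4] in the graph form of [12, Theorem 2]. It concerns a smooth system (C.2) in which, at $1/L=0$, we have $W=0$ and $\partial_wW\ne0$ on the graph of a smooth function $h_\infty$ over a closed ball. It states that for all large $L$ there is a function $h_L$ on the ball whose graph is locally invariant, and that $h_L\to h_\infty$ in $C^3$.

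Take a ball in the hyperplane $\sum_jx_j=1$ whose interior contains $\Delta$. Evaluating on the graph of $h_L$, define
$$
U_L=U,\qquad r_L=\partial_wW-L^{-1}Dh_L\,\partial_wU,\qquad g_L=(1+h_L/L)\,g\cdot x .
$$
As $L\to\infty$, these functions of $x$ converge in $C^2(\Delta)$ to $V^\circ$, $1$ and $g\cdot x$. For large $L$, the field $U_L$ is inward, so the graph over $\Delta$ is forward invariant. Moreover,
$$
\tilde V=U_L/r_L,\qquad \tilde g=g_L/r_L
$$
have the required approximation properties. On the graph we have $a\cdot y=Lg_L(x)$.

Let $\mathfrak n(y)=w-h_L(x)$. The function $\nabla\mathfrak n\cdot f=LW-Dh_L\,U$ vanishes on the graph, so its gradient there is $Lr_L\nabla\mathfrak n$. Along an orbit in the graph, the vector $l(t)=\nabla\mathfrak n(y(t))$ therefore satisfies
$$
l'+Df(y)^\top l=Lr_L(x)\,l. \tag{C.3}
$$
Also $\nabla_yw=Le^{-L}\mathbf 1$ and $D_yx=O(e^{-L})$. So for large $L$, which we now fix, the entries of $l$ lie between two positive constants.

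*Step 3: the tail.* Let $P\gg0$ be the point of the graph above the given starting point. Let $\hat x(t)$ be the $x$-coordinate of $\varphi_t(P)$. This orbit is bounded and stays away from $0$. Proposition 2 provides departure rates for which $y^*(t)-\varphi_t(P)$ decays exponentially. The same then holds for $J(t)-Df(\varphi_t(P))$.

By (C.3) and the equation for $\psi$, the function $(\log l\cdot\psi)'-Lr_L(\hat x)$ is integrable on $[1,\infty)$. Since $l\cdot\psi$ is comparable to $|\psi|$, we obtain
$$
\log k=L\int_0^{T(k)}r_L(\hat x(t))\,\mathrm dt+O(1),\qquad \Lambda(k)=L\int_0^{T(k)}g_L(\hat x(t))\,\mathrm dt+O(1).
$$
The time change $\mathrm ds=r_L(\hat x)\,\mathrm dt$ turns $\hat x$ into the given solution of $x'=\tilde V(x)$. It follows that
$$
\Lambda(k)=L\int_0^{(\log k)/L}\tilde g(x(s))\,\mathrm ds+O(1).
$$
Theorem 1 now gives (6). ∎

**Remark 1.** The construction also applies to a family of inward fields $V_\eta=V+\eta_1V^{(1)}+\eta_2V^{(2)}$, $\eta\in[-1,1]^2$. Take $q$ affine in $\eta$, use the same $n,n',L$ for all $\eta$, and add $\eta'=0$ to the slow equations in (C.2). The resulting fields $\tilde V_\eta$ are within $\varepsilon$ of $V_\eta$ and depend continuously on $\eta$ in $C^2(\Delta)$.

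### C.3. Proof of Corollary 2

In both parts, choose $g\gg0$ and interior points $x^\pm$ of $\Delta$ with $g\cdot x^-<c_-$ and $g\cdot x^+>c_+$. By (6), the lower and upper limits of $\chi_k$ are those of the time averages of $\tilde g$ along the chosen orbit.

*(a)* We use Bowen's example [7, 23]. On the triangle $\Delta$, take an inward field $V$ with saddles at $x^\pm$, each with eigenvalues $1$ and $-n_0$, where $n_0$ is large. Let the saddles be joined by two orbits, one in each direction, which bound an eye-shaped region.

For $i=1,2$, let $V^{(i)}$ be a small field that is supported near one point of the $i$-th connection and is transverse to it. For $V_\eta$, measure on a fixed transversal the signed distance between the two separatrices that formed the $i$-th connection. This distance has opposite signs at $\eta_i=1$ and $\eta_i=-1$.

Saddles and compact pieces of their separatrices vary continuously with the field. For small $\varepsilon$, the same signs therefore occur for the fields $\tilde V_\eta$ of Remark 1. By the Poincaré–Miranda theorem, some $\tilde V_\eta$ has both connections. Its saddles and their eigenvalues are close to those of $V$.

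Consider a saddle of a planar $C^2$ field with eigenvalues $e_+>0>-e_-$. An orbit that enters a fixed small neighborhood at distance $\delta$ from the stable separatrix stays there for a time $e_+^{-1}\log(1/\delta)+O(1)$. It leaves at a distance of order $\delta^{e_-/e_+}$ from the unstable separatrix [23].

Hence an orbit of $\tilde V_\eta$ that starts just inside the eye converges to its boundary. Eventually each stay near a saddle is at least $n_0/2$ times as long as the previous one, while the transit times remain bounded. At the end of a stay, that stay accounts for a fraction of at least $1-2/n_0-o(1)$ of the elapsed time. The average of $\tilde g$ over the stay tends to its value at the saddle. Taking $n_0$ large and then $\varepsilon$ small proves (a).

*(b)* Now $\Delta$ is three-dimensional. Take an inward field that has a suspended horseshoe in the interior of $\Delta$. This is a compact hyperbolic set on which the flow is a suspension of the full shift on the symbols $\{-,+\}$.

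After a diffeomorphism, the periodic orbits of the two constant sequences pass through $x^-$ and $x^+$. Slow the flow down near these points until the averages of $g\cdot x$ over the two orbits are below $c_-$ and above $c_+$, respectively. Call the resulting field $V$.

Hyperbolic sets of flows are structurally stable: every $C^1$-close field has a nearby invariant set with an orbit-equivalent flow [15, Theorem 18.2.3]. So for small $\varepsilon$, the field $\tilde V$ of Theorem 4 has such a horseshoe. Its two distinguished periodic orbits have periods $\tau_\pm$ and $\tilde g$-averages $g_-<c_-$ and $g_+>c_+$. Fix the corresponding Hawkes process.

Consider symbol sequences whose forward part consists of constant blocks, the $n$-th block having length $n$ and symbol $s_n$. By continuity, the $n$-th block takes time $n(\tau_{s_n}+o(1))$. It contributes $n(\tau_{s_n}g_{s_n}+o(1))$ to the integral of $\tilde g$. Each block is negligible compared with all earlier blocks together. The time averages therefore have the same lower and upper limits as
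$$
\bar g_n=\frac{\sum_{i\le n}i\,\tau_{s_i}g_{s_i}}{\sum_{i\le n}i\,\tau_{s_i}} .
$$

Append blocks $+$ until $\bar g_n>u'$, then blocks $-$ until $\bar g_n<u$, and repeat. Each phase ends, because $g_-<u\le u'<g_+$. Since $\bar g_{n+1}-\bar g_n\to0$, we get $\liminf\bar g_n=u$ and $\limsup\bar g_n=u'$. Theorem 4, applied to the orbit with this symbol sequence, supplies the departure rates. ∎
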